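# Personalized Federated Learning via Variational Inference Learns the Prior but Loses the Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pFedBayes, a server learns a Gaussian prior on network weights, and each client fits a mean-field Gaussian posterior to a small dataset. The method is meant to capture what the clients have in common and to report how uncertain each of them should be. We determine what its untempered objective achieves in Gaussian regression, for every population of bounded functions that a network of polynomial size can generate. With a network of polynomial size and polynomially many clients, the learned prior is within $O(\log n)$ nats of the true law of a client's $n$ observations. At the same time, the variance that clients report at their own inputs tends to zero, however large the true posterior variance is. Under a continuity condition on the Bayes risk, the error of the model average is asymptotically twice the Bayes risk, whereas exact inference with the learned prior attains it. The main tool is a rigidity theorem for mean-field Gaussian inference that allows any bounded decoder and a variational gap almost linear in $n$.

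## 1 Introduction

Clients in federated learning differ from one another, and each holds too little data to identify its own model. The Bayesian response is to learn a prior from the whole population and let every client form a posterior. Zhang et al. (2022) turned this idea into pFedBayes, in which both distributions are products of Gaussians on the weights of a neural network. They proposed it as a way to personalize, to limit overfitting and to quantify uncertainty.

Their generalization bound does not improve with the number $N$ of clients. For a network with $T$ weights its estimation term is of order $T/n$, up to logarithms, so it is silent when local data are scarce. It also does not address the reported uncertainty. Two questions therefore remain. Can a product of Gaussians learn a complicated population? If it can, do the clients obtain the right posteriors?

We show that the first answer is yes and the second is no, and that the first fact causes the second. A deep network can nearly close the variational gap, for any population it can generate. But every mean-field Gaussian solution that nearly closes the gap makes almost deterministic predictions at the client's inputs.

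### 1.1 Main Contributions

First, we prove that the server learns the population. The variational gap is $O(\log n)$ for every population generated by a network of polynomial size. No smoothness, clustering or similarity of the clients is assumed.

Next, we prove our main result. For any bounded measurable decoder, a gap of $o(n/\log^2T)$ forces the average predictive variance to vanish. The means and variances of the weights may depend on the data in an arbitrary way. Consequently, all near-minimizers of the pFedBayes objective lose their uncertainty. The theorem also applies to variational autoencoders (VAEs) with fixed Gaussian decoder noise.

Finally, we compute the cost. The model average has twice the Bayes risk, and exact local inference removes the factor two. In an explicit example, the optimal personalized models report almost no test variance while having almost twice the test error of the zero predictor.

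### 1.2 Related Works

**Learned priors.** Zhang et al. (2023) extend pFedBayes to sparse and clustered models, with rates governed by the local sample size. PAC-Bayesian analyses do show a gain from many tasks (Amit & Meir, 2018; Riou et al., 2023; Zakerinia & Lampert, 2025). They give upper bounds on risk, and do not determine its exact value or the posterior variance. Villecroze et al. (2025) discuss how a flexible prior fitted to one dataset concentrates on likelihood maximizers. Here the prior is learned correctly and only the local posteriors degenerate.

**Uncertainty in mean-field networks.** Deep mean-field networks can represent rich predictive distributions (Farquhar et al., 2020; Foong et al., 2020). Foong et al. ask whether the objective selects them, and give experimental evidence that it need not. With a fixed prior, wide mean-field networks can revert to that prior (Coker et al., 2022), and linear models can overestimate predictive variance (Odgers et al., 2026). We answer the selection question for a learned prior.

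**Tight variational bounds.** The closest result is due to Shekhovtsov et al. (2022), who build on Arnold & Strauss (1991). They show that an exactly tight Gaussian VAE is linear. They also prove a stable version on finite spaces, with probabilities bounded below and a gap tending to zero. Our gap may diverge, and Lemma 1 shows that no global linearity can then hold. Dai & Wipf (2019) and Reizinger et al. (2022) study vanishing observation noise, whereas ours is fixed.

**Techniques.** Lemma 1 combines one-shot channel simulation (Harsha et al., 2010; Li & El Gamal, 2018), hashing of a sampler's seed (Impagliazzo & Levin, 1990) and tent maps (Telgarsky, 2016). Lemma 2 uses the information form of the variational objective (Alemi et al., 2018). The factor two for a true posterior sample is classical; see Blau & Michaeli (2018). The proof of Theorem 1 uses Gaussian rotations as in Kindler & O'Donnell (2012), a telescoping argument in the spirit of Raghavendra & Tan (2012), and the acceptance rule of Barker (1965).

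## 2 Personalized Bayesian Federated Learning over a Population

The functions $f^1,\dots,f^N:[0,1]^{s_0}\to[-F,F]$ are drawn independently from an unknown population $\Pi$. Client $i$ observes $D^i=(X^i,Y^i)$, where
$$X^i=(x^i_1,\dots,x^i_n),\qquad Y^i=f^i(X^i)+\text{noise},\qquad \text{noise}\sim\mathcal N(0,I_n).$$
The designs $X^i$ are i.i.d. across clients with an arbitrary law, so a fixed design is allowed. Functions, designs and noises are independent. The noise level is set to one by rescaling.

The model $f_\theta$, $\theta\in\mathbb R^T$, is a fully connected ReLU network with $L$ hidden layers of width $M$, whose output is clipped to $[-F,F]$. Each $q^i$ ranges over all products of nondegenerate Gaussians. So does $w$, except that its means and standard deviations are bounded by $B$ in absolute value. With $\varphi$ the standard Gaussian density on $\mathbb R^n$, the pFedBayes objective is
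$$\mathcal L=\frac1N\sum_{i=1}^N\Big\{-\mathbb E_{q^i}\log\varphi\big(Y^i-f_\theta(X^i)\big)+\zeta\,\mathrm{KL}(q^i\|w)\Big\}.$$
We take $\zeta=1$, the value at which $q^i$ approximates the ordinary posterior. A *$\delta$-solution* is any measurable choice $(w^\star,\hat q^1,\dots,\hat q^N)$, computed from the data, with $\mathcal L\le\inf\mathcal L+\delta$.

Let $\bar f^i=\mathbb E_{\hat q^i}f_\theta$ be the model average. The reported variance and the actual error are
$$v_n=\frac1{Nn}\sum_{i,j}\mathbb E\,\mathrm{Var}_{\hat q^i}f_\theta(x^i_j),\qquad R_n=\frac1{Nn}\sum_{i,j}\mathbb E\big(\bar f^i(x^i_j)-f^i(x^i_j)\big)^2 .$$

For a generic client and $t\in[0,1)$, let $U_t=Y+\sqrt{t/(1-t)}\,W$, where $W$ is a fresh standard Gaussian vector. Define
$$e_n(t)=\frac1n\,\mathbb E\big|f(X)-\mathbb E[f(X)\mid X,U_t]\big|^2,\qquad e_n=e_n(0).$$
Thus $e_n$ is the Bayes risk of an oracle that knows $\Pi$. No method has smaller error, and the true posterior has both error and average variance equal to $e_n$. By *limited data* we mean that $e_n$ stays bounded away from zero, the population being allowed to change with $n$.

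We write $P_\Pi$ and $P_w$ for the laws of one client's dataset when its function is drawn from $\Pi$, or is $f_\theta$ with $\theta\sim w$. Put $h=-\mathbb E\log p_\Pi(Y\mid X)$. Standard Gaussian laws are denoted by $\gamma$. Unless stated otherwise, constants $C$ depend only on $F$.

## 3 Theoretical Analysis

We state the assumptions, then three lemmas and two theorems. The longer proofs are in the appendices.

**Assumption 1.** There is a clipped ReLU network $\Phi(\omega,x)$ with $L_0$ hidden layers, width $M_0$ and weights bounded by $B$ such that $\mathbb E\|f-\Phi(\omega,\cdot)\|_\infty^2\le\xi$, for some coupling of $f\sim\Pi$ with a uniform $\omega\in\{0,1\}^k$.

**Assumption 2.** For a sufficiently large absolute constant $C_0$, we have $L\ge L_0+C_0k$, $M\ge M_0+s_0+C_0k$ and $B\ge C_0k$.

**Assumption 3.** The number of clients satisfies $N\ge n^2TL\log(BTn)$.

**Assumption 4.** As $n\to\infty$ with $F$ fixed, $\Gamma:=\log(2kn)+n\xi+\delta$ satisfies $\Gamma\log^2T=o(n)$.

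**Remark 1.** The generator $\Phi$ is unknown to the method. If its size and weights are polynomial in $n$, then $T$ and $N$ can be polynomial too. If also $n\xi+\delta=O(\log n)$, then $\Gamma=O(\log n)$.

The first lemma shows that the restriction to product Gaussians costs almost nothing in the objective.

**Lemma 1.** Under Assumptions 1 and 2, $\ \mathbb E\inf\mathcal L\le h+C\log(2kn)+n\xi/2$.

Next we isolate the structure of a single client. A *Gaussian encoder* consists of a measurable decoder $g:\mathbb R^T\to[-F,F]^n$ and a random triple $(Y,\Lambda,Z)$. Here $Y\in\mathbb R^n$, $\Lambda=(\Lambda_1,\dots,\Lambda_T)$ is a list of nondegenerate Gaussian laws on $\mathbb R$, and
$$Z\mid(Y,\Lambda)\sim q_\Lambda:=\Lambda_1\otimes\dots\otimes\Lambda_T .$$
Its *gap* and *variance* are
$$\Delta=\mathbb E\,\mathrm{KL}\big(P_{Y|Z}\,\|\,\mathcal N(g(Z),I)\big)+I(Z;\Lambda\mid Y),\qquad v=\frac1n\sum_{j=1}^n\mathbb E\,\mathrm{Var}(g_j(Z)\mid\Lambda).$$
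For any prior, $\Delta$ is at most the expected negative evidence lower bound minus the entropy of $Y$; see (A.2).

**Lemma 2.** Under Assumptions 1–4, every $\delta$-solution satisfies $\mathbb E\,\mathrm{KL}(P_\Pi\|P_{w^\star})\le C\Gamma$. Moreover, there is a random variable $S$ given which a uniformly chosen client forms a Gaussian encoder, with gap $\Delta_S$ and variance $v_S$, such that
$$\mathbb E\Delta_S\le C\Gamma,\qquad \mathbb E\,\mathrm{KL}(q_\Lambda\|\gamma)\le Cn,\qquad v_n\le2\,\mathbb Ev_S+Cn^{-4}.$$

A network sampled from $\hat q^i$ has average error $R_n+v_n$. This is close to the error $2e_n$ of a sample from the true posterior.

**Lemma 3.** Under Assumptions 1–4, every $\delta$-solution satisfies, for all $t\in(0,1)$,
$$|R_n+v_n-2e_n|\le C\sqrt{e_n(t)-e_n}+C\sqrt{\Gamma/(tn)}.$$

It remains to find how the sum splits between $R_n$ and $v_n$. The following theorem decides this, with no assumption on the architecture.

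**Theorem 1.** Consider a sequence of Gaussian encoders with $F$ fixed and
$$\mathbb E\,\mathrm{KL}(q_\Lambda\|\gamma)=O(n),\qquad (1+\Delta)\log^2(eT)=o(n).$$
Then $v\to0$.

The proof shows that, under $q_\Lambda$, most coordinates of $g$ are close to sums of univariate quadratics. Such a sum has an infinitely divisible law, so it cannot be nearly bounded unless it is nearly constant. Together with the lemmas, Theorem 1 describes the solutions of pFedBayes.

**Theorem 2.** Under Assumptions 1–4, every sequence of $\delta$-solutions has the following properties.

1. The server learns the population: $\mathbb E\,\mathrm{KL}(P_\Pi\|P_{w^\star})\le C\Gamma$.
2. The reported uncertainty vanishes: $v_n\to0$.
3. If $\lim_{t\downarrow0}\limsup_n\,(e_n(t)-e_n)=0$, then $R_n=2e_n+o(1)$.

*Proof.* Part 1 is in Lemma 2. By Theorem 1, for all $\eta,K>0$ there is $\epsilon>0$ such that $v\le\eta$ for every encoder with $\mathbb E\,\mathrm{KL}(q_\Lambda\|\gamma)\le Kn$ and $(1+\Delta)\log^2(eT)\le\epsilon n$. By Lemma 2 and Markov's inequality, the encoder given $S$ meets both conditions with probability at least $1-C/K-o(1)$. Hence $\limsup v_n\le2\eta+C/K$, which gives part 2. Part 3 follows from part 2 and Lemma 3. ∎

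**Remark 2.** The tolerance $\delta$ may be as large as $o(n/\log^2T)$. A method that retains a fixed amount of uncertainty must therefore stay far from the optimum of its own objective. The condition in part 3 only excludes a jump of the Bayes risk at the actual noise level.

**Remark 3.** Boundedness is needed in Theorem 1, and the convergence can be slow. Let $Z\sim\gamma$ and $Y=\tau Z+\text{noise}$, and let $\Lambda$ be the exact posterior. The decoder $g(z)=\tau z$ has $\Delta=0$ and $v>0$. After clipping, $v\sim\tau^2$ and $\Delta\le ne^{-F^2/(2\tau^2)}$ as $\tau\to0$. So no general bound on $v$ can be of smaller order than $1/\log(n/\Delta)$.

## 4 Algorithm

Part 1 of Theorem 2 suggests keeping the server and changing only the final local step. Fix $t\in(0,1)$. A new client proceeds as follows.

1. Download $w^\star$.
2. Draw $\tau$ uniformly from $[0,t]$ and form $U_\tau$.
3. Return the exact posterior mean of $f_\theta(X)$ given $(X,U_\tau)$, under the prior $w^\star$ and noise variance $1/(1-\tau)$.

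**Corollary 1.** Under Assumptions 1–4, this estimator has error at most $e_n(t)+C\Gamma/(tn)$ per observation. Under the condition in part 3 of Theorem 2, letting $t\to0$ slowly gives error $e_n+o(1)$.

*Proof.* Let $P,Q$ be laws on a bounded subset of $\mathbb R^n$. Suppose a vector drawn from $P$ is observed in Gaussian noise of variance $1/(1-\tau)$, and let $\mathrm{mse}_Q(\tau)$ be the mean squared error of the posterior mean computed under $Q$. The identity of Verdú (2010) states that
$$\mathrm{KL}(P*\gamma\,\|\,Q*\gamma)=\frac12\int_0^1\big(\mathrm{mse}_Q(\tau)-\mathrm{mse}_P(\tau)\big)\,d\tau .$$
Apply it conditionally on $(X,w^\star)$. The integrand is nonnegative and $e_n(\cdot)$ is nondecreasing, so Lemma 2 gives the claim. ∎

This is a statistical guarantee. We do not claim that step 3 can be computed efficiently.

## 5 An Example

In the following example the loss of uncertainty extends to test inputs, and personalization does harm.

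Let the input space consist of the $d$ one-hot vectors in $\mathbb R^d$. Each client assigns them independent uniform labels $\pm F$, and observes $n=bd$ independent uniform inputs. The generator is
$$\Phi(\omega,x)=F\Big(2\sum_{l=1}^d(\omega_l+x_l-1)_+-1\Big),$$
so Assumptions 1–4 hold with $T=O(d^3)$, polynomially many clients and any $\delta\le\sqrt n$.

**Corollary 2.** For every $\eta>0$ there are constants $b$ and $F$ with the following property. For all large $d$, at a fresh uniform input, every such solution has average reported variance at most $\eta F^2$ and average squared error at least $(2-\eta)F^2$. The zero predictor has error $F^2$.

*Proof.* By (A.3) and $v_n\to0$, the nonnegative function $F^2-(\bar f^i)^2$ has expected average $o(1)$ over the observed inputs. A given input is unobserved with probability at most $e^{-b}$. At a fresh input $x$, averaging over clients, we therefore have
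$$\mathbb E\big[F^2-\bar f^i(x)^2\big]\le F^2e^{-b}+o(1).$$
This also bounds the reported variance.

Let $m(x)=\mathbb E[f^i(x)\mid D^i]$. For each $x$, Pinsker's inequality gives $\mathbb Em(x)^2\le2F^2I(f^i(x);D^i)\le bF^4$. Hence $\mathbb E\bar f^i(x)f^i(x)=\mathbb E\bar f^i(x)m(x)\le\sqrt b\,F^3$. The test error is thus at least $F^2(2-e^{-b}-2F\sqrt b)-o(1)$. Choose $b$ large and then $F$ small. ∎

## 6 Conclusions

With enough capacity and enough clients, the pFedBayes objective learns an accurate model of any population that a network of polynomial size can generate. Its local distributions then have the error of a single posterior sample and report vanishing variance at the clients' inputs. Our results concern near-global optima, Gaussian regression and $\zeta=1$. We leave open fixed $\zeta>1$, the solutions reached by gradient descent, and the variance at unseen inputs beyond the example above.

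## Appendix A. Proof of Lemmas

### A.1 Proof of Lemma 1

*A short description of a good seed.* Fix a dataset. Put
$$p_\omega=\varphi(Y-\Phi(\omega,X)),\qquad \bar p=2^{-k}\sum_\omega p_\omega,\qquad \rho_\omega=p_\omega/\bar p\le2^k.$$
For uniform $\omega$ we have $\int_0^{2^k}\mathbb P(\rho_\omega\ge\lambda)\,d\lambda=1$, and $[0,1/2]$ contributes at most $1/2$. So some $\lambda$ satisfies
$$\pi_0:=\mathbb P(\rho_\omega\ge\lambda)\ge\frac1{2(k+1)\lambda}.$$

Let $A$ be a uniform invertible affine map of $\mathbb F_2^k$. Let $J\le k$ be the least $j\ge0$ for which some $a\in\{0,1\}^j\times\{0\}^{k-j}$ has $\rho_{A(a)}\ge\lambda$, and choose such an $a$. Two distinct points have as images a uniform pair of distinct points. The number of successes at level $j$ therefore has mean $2^j\pi_0$ and variance at most its mean. Chebyshev's inequality gives $\mathbb P(J>j)\le2^{-j}/\pi_0$, so $\mathbb EJ\le\log_2(1/\pi_0)+3$.

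Convexity of KL and Assumption 1 give $-\mathbb E\log\bar p\le h+n\xi/2$. After averaging over datasets, we can fix one map $A$ for which
$$\mathbb E\big[-\log p_{A(a)}+J\log2\big]\le h+n\xi/2+\log(2k+2)+3.\tag{A.1}$$

*A network that reads the description.* Two first-layer units have zero incoming weights and biases $z_1,z_2$. Define
$$\tau(z)=2z_+-4(z-\tfrac12)_+,\qquad \mathrm{cl}(z)=z_+-(z-1)_+.$$
The digits $\mathbf 1\{\tau^{l-1}(z)>1/2\}$, $l\le J$, label the $2^J$ dyadic subintervals of $[0,1]$ bijectively. Suppose that $|kz_1-J|\le1/4$ and that $z_2$ lies in the middle half of the interval labeled $a$.

Then $|\tau^{l-1}(z_2)-1/2|\ge2^{-k-2}$ for $l\le J$. Apply $y\mapsto\mathrm{cl}(2y-1/2)$ to $\tau^{l-1}(z_2)$ a total of $k+1$ times. This yields $b_l\in[0,1]$, with $b_l=a_l$ for $l\le J$. For every $l\le k$ we then have
$$a_l=\Big(b_l+\mathrm{cl}\big(2(kz_1-l)+\tfrac32\big)-1\Big)_+ .$$
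Each bit of $A(a)$ is the parity of an integer $y\le k+1$ that is affine in $a$. This parity equals $\tau^r(y/2^r)$ for $r=\lceil\log_2(k+1)\rceil$.

These computations need depth, width and weights $O(k)$. Identity units carry $x$ along and pad the depth. Appending $\Phi$ gives a network within Assumption 2 that outputs $\Phi(A(a),x)$.

*The distributions.* Under $w$, let $z_1,z_2$ be standard Gaussian. The client uses
$$z_1\sim\mathcal N\big(J/k,\ 1/(nk^2)\big),\qquad z_2\sim\mathcal N\big(\text{midpoint of the interval},\ 4^{-J}/n\big).$$
All other weights have their prescribed means and a small variance, the same in $w$ and $q^i$. They contribute no KL, and we let this variance tend to zero by dominated convergence.

The KL term is at most $J\log2+\log(kn)+1$. The conditions on $z_1,z_2$ fail with probability at most $32/n$, which adds at most $C$ to the expected loss. With (A.1), this proves the lemma. ∎

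### A.2 Proof of Lemma 2

*Rounding the server.* Write $\theta=\mu_w+\sigma_w\odot z$, so that the prior on $z$ is $\gamma$. If all weights are bounded by $B'\ge1$, induction over the layers gives
$$\|f_\theta-f_{\theta'}\|_\infty\le(L+1)\big(B'(M+1)\big)^{L+1}\|\theta-\theta'\|_\infty .$$
We can therefore round each $w$ to a point $\bar w$ of a grid $\mathcal G$, with $\log|\mathcal G|\le CTL\log(BTn)$, so that the network changes by at most $n^{-2}$ whenever $\|z\|_\infty\le n^3T$.

Suppose $z$ is drawn from a data-dependent law $q$ with $\mathbb E\,\mathrm{KL}(q\|\gamma)\le Cn$. The Donsker–Varadhan inequality,
$$\mathbb E_q\phi\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^\phi,$$
with $p=\gamma$ and $\phi=|z|^2/4$, gives $\mathbb E|z|^2\le C(n+T)$. By Markov's inequality, rounding then changes the network by at most $Cn^{-4}$ in mean squared supremum norm. It changes the expected loss by at most $C/n$.

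*The encoder.* Draw $\iota$ uniformly from $\{1,\dots,N\}$, put $(X,Y)=D^\iota$, and draw $\theta\sim\hat q^\iota$. Let $Z$ be $\theta$ standardized by $w^\star$, and let $q_\Lambda$ be $\hat q^\iota$ standardized in the same way. Set
$$S=(\iota,X,\bar w^\star),\qquad g(z)=f_{\mu_{\bar w^\star}+\sigma_{\bar w^\star}\odot z}(X).$$
Given $S$, this is a Gaussian encoder. Since $h\le-\mathbb E\log\varphi(Y)$, Lemma 1 gives $\mathbb E\,\mathrm{KL}(q_\Lambda\|\gamma)\le Cn$. The rounding estimates therefore apply, and $v_n\le2\mathbb Ev_S+Cn^{-4}$.

Writing $\mathsf h$ for differential entropy, we have
$$\begin{aligned}-\mathbb E\log\varphi(Y-g(Z))&=\mathsf h(Y\mid Z,S)+\mathbb E\,\mathrm{KL}\big(P_{Y|Z,S}\|\mathcal N(g(Z),I)\big),\\ \mathbb E\,\mathrm{KL}(q_\Lambda\|\gamma)&\ge I(Z;Y\mid S)+I(Z;\Lambda\mid Y,S).\end{aligned}\tag{A.2}$$
The left sides sum to at most $h+C\Gamma$, and the right sides sum to $\mathsf h(Y\mid S)+\mathbb E\Delta_S$. Independence of the clients gives $\sum_iI(D^i;\bar w^\star)\le\log|\mathcal G|$. Thus $\mathsf h(Y\mid S)\ge h-N^{-1}\log|\mathcal G|$, and $\mathbb E\Delta_S\le C\Gamma$.

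*The learned prior.* Let $\ell_w(D)=-\log p_w(Y\mid X)$, and let $\ell(w)$ be its mean on a new client. The number $\ell_w(D)$ is the minimum of the local objective over all laws $q$. Hence
$$\mathbb E\,\frac1N\sum_i\ell_{\bar w^\star}(D^i)\le h+C\Gamma .$$
Also $|\ell_w(D)+\log\varphi(Y)|\le F\sqrt n\,|Y|+nF^2/2$, which has sub-Gaussian norm at most $Cn$. The maximal inequality over $\mathcal G$ and Assumption 3 give
$$\mathbb E\ell(\bar w^\star)\le h+C\Gamma+Cn\sqrt{N^{-1}\log|\mathcal G|}\le h+C\Gamma .$$
Finally, the exact posterior under $\bar w$ has expected KL at most $Cn$. Using it in the local objective for $w$ gives $\ell(w)\le\ell(\bar w)+C/n$. Since $\mathrm{KL}(P_\Pi\|P_w)=\ell(w)-h$, the proof is complete. ∎

### A.3 Proof of Lemma 3

We use the inequality of Talagrand (1996),
$$W_2^2\big(\nu,\mathcal N(a,\Sigma)\big)\le2\|\Sigma\|_{\rm op}\,\mathrm{KL}\big(\nu\|\mathcal N(a,\Sigma)\big).\tag{T}$$
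Its right side also bounds the squared distance between the two means.

Keep the notation of A.2. Write $g=g(Z)$, $f=f^\iota(X)$, $U=U_t$, $m=\mathbb E[f\mid X,Y]$ and $m_t=\mathbb E[f\mid X,U]$. By (T), $Y$ is within $\sqrt{C\Gamma}$ in $L^2$ of $g$ plus independent standard noise. Comparing second moments gives
$$\mathbb E|g|^2=\mathbb E|f|^2+O(\sqrt{n\Gamma}).\tag{A.3}$$

If $Y$ were exactly $\mathcal N(g,I)$, its law given $U$ would be $\mathcal N((1-t)U+tg,\,tI)$. The chain rule for KL and (T) therefore give
$$\mathbb E\big|\mathbb E[Y\mid Z,U,S]-(1-t)U-tg\big|^2\le Ct\Gamma .$$
On the other hand, $\mathbb E[Y\mid X,U]=(1-t)U+tm_t$. Conditioning on $(X,U)$ yields $\mathbb E|\mathbb E[g\mid X,U]-m_t|^2\le C\Gamma/t$. Together with (A.3), this gives
$$\mathbb E|g-m_t|^2=\mathbb E|f|^2-\mathbb E|m_t|^2+O(\sqrt{n\Gamma/t})=ne_n(t)+O(\sqrt{n\Gamma/t}).$$

Given $(X,Y)$, the vectors $f$ and $g$ are independent, so $\mathbb E|g-f|^2=\mathbb E|g-m|^2+ne_n$. Moreover, $\mathbb E|m-m_t|^2=n(e_n(t)-e_n)$, and all these vectors lie in $[-F,F]^n$. The lemma follows because $n^{-1}\mathbb E|g-f|^2=R_n+v_n+O(n^{-2})$. ∎

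## Appendix B. Proof of Theorem 1

The proof compares two perturbations. Perturbing $Y$ while keeping $Z$ bounds the movement of $\Lambda$ by the variance of $g$. Perturbing $Z$ while keeping $Y$ bounds a Dirichlet form of $g$ by the movement of $\Lambda$. The constants match, which forces $g$ into the lowest modes of that form. Sections B.2–B.4 prepare the second perturbation by showing that few coordinates of $\Lambda$ make large moves, and that these do not matter.

Write $V=(Y,\Lambda)$, $g=g(Z)$ and $\varepsilon=(1+\Delta)/n$. Constants may now also depend on the $O(n)$ hypothesis. Let
$$\mathrm{Bh}(p,q)=-\log\!\int\!\sqrt{pq},\qquad d(p,q)=\big(1-e^{-\mathrm{Bh}(p,q)}\big)^{1/2},\qquad D(\Lambda,\Lambda')^2=\sum_m\mathbb E\,d(\Lambda_m,\Lambda'_m)^2 .$$
The quantity $\mathrm{Bh}$ is additive over products. The Hellinger distance $d$ satisfies the triangle inequality, and hence so does $D$.

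We use three elementary facts:
$$2\,\mathrm{Bh}(p,q)\le\mathrm{KL}(\nu\|p)+\mathrm{KL}(\nu\|q),\tag{B.1}$$
$$\mathrm{KL}(\nu\|\mathcal N(b,tI))^{1/2}\le\mathrm{KL}(\nu\|\mathcal N(a,tI))^{1/2}+|a-b|/\sqrt{2t},\tag{B.2}$$
$$I(A_1;A_2\mid A_3)\le\mathbb E\,\mathrm{KL}(P_{A_1|A_2,A_3}\|Q_{A_1|A_3})\quad\text{for every reference kernel }Q.\tag{B.3}$$
The first is Jensen's inequality. The second follows by expanding the Gaussian density and using (T). The third is the variational formula for mutual information. The last two show that $I(Z;V)<\infty$.

Call $V'$ a *copy* if $(Z,V')$ has the law of $(Z,V)$. Two copies $V',V''$ satisfy $I(Z;V'\mid V'')=I(Z;V''\mid V')$. Applying (B.1) to the law of $Z$ given both, we get
$$D(\Lambda',\Lambda'')^2\le\mathbb E\,\mathrm{Bh}(q_{\Lambda'},q_{\Lambda''})\le I(Z;V'\mid V'').\tag{B.4}$$

### B.1 Perturbing the data

Let $U=U_t$, with fresh noise. A *$t$-replica* $V'$ is drawn from the law of $V$ given $(Z,U)$, conditionally independently of everything drawn before. It is a copy. The chain rule, followed by data processing, gives
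$$\mathbb E\,\mathrm{KL}\big(P_{Y|Z,U}\,\|\,\mathcal N((1-t)U+tg,\ tI)\big)\le\Delta,\tag{B.5}$$
$$\mathbb E\,\mathrm{KL}\big(P_{Y'|Z,V}\,\|\,\mathcal N((1-t)Y+tg,\ (2t-t^2)I)\big)\le\Delta.\tag{B.6}$$
In particular, given $Z$, the pair $(Y-g,Y'-g)$ has expected KL at most $2\Delta$ from a standard Gaussian pair with correlation $1-t$. By (B.2), (B.3) and (B.5),
$$I(Z;V\mid U)\le C(tn+\Delta).\tag{B.7}$$

Given $(Z,Y')$, the list $\Lambda'$ is independent of $U$ and of all earlier variables. For any earlier copy $V''$, it follows that $I(Z;\Lambda'\mid Y',V'')\le I(Z;\Lambda'\mid Y')\le\Delta$.

To bound $I(Z;Y'\mid V)$, use as reference the Gaussian in (B.6) with $g$ replaced by $\mathbb E[g\mid\Lambda]$. Then (B.2)–(B.4) give the first sharp inequality:
$$\mathbb E\,\mathrm{Bh}(q_\Lambda,q_{\Lambda'})\le\Delta+\Big(\sqrt\Delta+\sqrt{tnv/(4-2t)}\Big)^2.\tag{B.8}$$

We also need a bound for an arbitrary copy $V''$:
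$$\mathbb E|Y-Y''|^2\le C\varepsilon n\quad\Longrightarrow\quad D(\Lambda,\Lambda'')^2\le Cn\sqrt\varepsilon.\tag{B.9}$$
To prove it, draw a $t$-replica $V'$ of $V$ with $t=\sqrt\varepsilon$. The reference $\mathcal N((1-t)Y'',(2t-t^2)I)$ gives
$$I(Z;V'\mid V'')\le3\Delta+t^{-1}\mathbb E|(1-t)(Y-Y'')+tg|^2\le Cn\sqrt\varepsilon .$$
Now use (B.4), (B.8) and the triangle inequality.

### B.2 A scale at which large moves are rare

Put $\vartheta=\varepsilon^{1/4}$ and $\mathcal A=(\sqrt\varepsilon\log(eT))^{-1}$, so that $\mathcal A\to\infty$. Let $\mathcal K$ be the set of powers of two in $[\mathcal A^{1/8},\mathcal A^{1/4}]$. Put $\ell=|\mathcal K|\asymp\log\mathcal A$ and $r_0=\ell^{-1/4}$.

By (T), we can couple $(Z,V)$ with a standard Gaussian vector $W^\circ$, independent of $Z$, so that $\mathbb E|Y-g-W^\circ|^2\le2\Delta$. Take fresh standard Gaussian vectors $W',W''$ and set
$$W_j=\cos(j\vartheta)W'+\sin(j\vartheta)W''.$$
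Draw $V^{[j]}$ from the law of $V$ given $Z$ and $W^\circ=W_j$, conditionally independently over $j$. This is a stationary sequence of copies.

Let $K\in\mathcal K\cup\{1\}$, and let $V'$ be a $t_K$-replica, where $t_K=1-\cos(K\vartheta)\asymp K^2\sqrt\varepsilon$. By (T), conditionally on $Z$ we can couple $(Y-g,Y'-g)$ with $(W_0,W_K)$ at expected squared distance at most $8\Delta$. Gluing the couplings and applying (B.9) gives
$$D(\Lambda,\Lambda^{[0]})^2+D(\Lambda',\Lambda^{[K]})^2\le Cn\sqrt\varepsilon.\tag{B.10}$$
Put $d_m=d(\Lambda^{[0]}_m,\Lambda^{[1]}_m)$. The case $K=1$ and (B.8) show that $\sum_m\mathbb Ed_m^2\le Cn\sqrt\varepsilon$.

Along a path of $K$ steps, the steps of length at most $r_0/(2K)$ contribute at most $r_0/2$ in total. Markov's inequality and stationarity give
$$\mathbb P\big(d(\Lambda^{[0]}_m,\Lambda^{[K]}_m)>r_0\big)\le\frac{2K}{r_0}\,\mathbb E\big[d_m\mathbf 1\{d_m>r_0/(2K)\}\big].$$
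Divide by $K^2$ and sum over $K\in\mathcal K$. By the geometric series, the result is at most $8\,\mathbb Ed_m^2/r_0^2$. Some $K\in\mathcal K$ therefore satisfies
$$\sum_m\mathbb P\big(d(\Lambda^{[0]}_m,\Lambda^{[K]}_m)>r_0\big)\le\frac{CK^2n\sqrt\varepsilon}{r_0^2\,\ell}.$$

Fix this $K$ and $t=t_K$ for the rest of the proof. Then $\varepsilon=o(t)$ and $t\log(eT)\to0$. Using (B.10), Markov's inequality and $\ell=o(K^2)$, we obtain, for a $t$-replica,
$$\sum_m\mathbb P\big(d(\Lambda_m,\Lambda'_m)>3r_0\big)\le Ctn/\sqrt\ell.\tag{B.11}$$

### B.3 A nearby list that reveals little

Given $U$, run the Gibbs sampler from $(Z_0,V_0)=(Z,V)$. That is, draw $Z_{j+1}$ given $V_j$, and then $V_{j+1}$ given $(Z_{j+1},U)$. The chain is stationary.

Put $i_j=I(V_0;V_j\mid U)$. Data processing and (B.7) give $i_1\le Ctn$. They also give
$$I(Z_0;V_j\mid U)=I(Z_1;V_{j+1}\mid U)\ge i_{j+1}.$$
By the Markov property,
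$$I(V_0;V_j\mid Z_0,U)=i_j-I(Z_0;V_j\mid U)\le i_j-i_{j+1}.$$
The right side telescopes. For some $1\le j\le j_0:=\lceil\ell^{1/8}\rceil$, it is at most $Ctn/j_0$.

Let $\kappa$ be the list of Gaussians in this $V_j$, and put $r=3j_0r_0$, so that $r\to0$. Consecutive states $V_j,V_{j+1}$ form a replica pair, so (B.11) applies to each step. With $\mathcal B=\{m:d(\Lambda_m,\kappa_m)>r\}$, we have shown that
$$Z\mid(V,U,\kappa)\sim q_\Lambda,\qquad I(V;\kappa\mid Z,U)=o(tn),\qquad\mathbb E|\mathcal B|=o(tn).\tag{B.12}$$

### B.4 The exceptional coordinates carry little variance

Let $Z^\dagger$ be $Z$ with its coordinates in $\mathcal B$ redrawn from $q_\Lambda$. Given $V$, the pair $(Z,Z^\dagger)$ is exchangeable. Applying (B.1) to the law of $Y$ given this pair, we get
$$\tfrac18\,\mathbb E|g(Z)-g(Z^\dagger)|^2\le\Delta+I(V;Z^\dagger\mid Z)\le\Delta+\mathrm{Ent}(\mathcal B)+I(V;Z^\dagger\mid Z,\mathcal B),$$
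where $\mathrm{Ent}$ is Shannon entropy. Comparison with the law on subsets proportional to $T^{-|\mathcal B|}$ gives $\mathrm{Ent}(\mathcal B)\le1+\mathbb E|\mathcal B|\log T=o(n)$.

For the last term, use (B.3) with a reference under which the increments $Z_m^\dagger-Z_m$, $m\in\mathcal B$, are independent with density
$$\frac1{2\pi|x|(1+\log^2|x|)}.$$
If $\Lambda_m$ has standard deviation $s$, the actual increment is $\mathcal N(0,2s^2)$. The expected cost of coordinate $m$ is then at most $C+2\log(1+|\log s|)$. Since $|\log s|\le1+\mathrm{KL}(\Lambda_m\|\gamma)$, the Cauchy–Schwarz inequality bounds the total by
$$C\,\mathbb E|\mathcal B|+C\big(\mathbb E|\mathcal B|\cdot\mathbb E\,\mathrm{KL}(q_\Lambda\|\gamma)\big)^{1/2}=o(n).$$

Given $(V,U,\kappa)$, expand $g$ in its orthogonal Hoeffding decomposition under $q_\Lambda$. The nonconstant components have total expected squared norm $nv$. Those involving a coordinate in $\mathcal B$ have total
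$$\tfrac12\,\mathbb E|g(Z)-g(Z^\dagger)|^2=o(n).\tag{B.13}$$

### B.5 Perturbing the weights

Let $H(u)=(u,(u^2-1)/\sqrt2)$. Its two components are orthonormal under $\gamma$. Let $nv_2$ be the expected squared norm of the projection of $g-\mathbb E[g\mid\Lambda]$ onto sums of univariate quadratics, in $L^2(q_\Lambda)$. We will prove that $v-v_2\to0$.

Fix $\eta\in(0,1/12]$. Choose a bounded Lipschitz map $\chi:\mathbb R\to\mathbb R^2$ with $\int\chi\,d\gamma=0$ and $\|\chi-H\|_{L^2(\gamma)}\le\eta$. Choose $c\in(0,1/4]$ so small that
$$\Omega(u,u'):=1+c\,\chi(u)\cdot\chi(u')\in[\tfrac12,\tfrac32],$$
and put $\alpha=c\eta/12$. These choices stay fixed as $n\to\infty$.

Let $p_m$ be $\kappa_m$ with its standard deviation multiplied by $1+\sqrt r$, and let $\tilde u,\tilde u'$ denote $z,z'$ standardized by $p_m$. For a Gaussian density $\lambda$, put $\rho_\lambda=\lambda/p_m$ and
$$a_\lambda(z,z')=2\alpha\,\Omega(\tilde u,\tilde u')\,\frac{\rho_\lambda(z')}{\rho_\lambda(z)+\rho_\lambda(z')}\le3\alpha .$$
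We construct $Z^*$ independently over coordinates. For each $m$, propose $z'\sim p_m$. If $m\notin\mathcal B$, replace $Z_m$ by $z'$ with probability $a_{\Lambda_m}(Z_m,z')$. If $m\in\mathcal B$, keep $Z_m$.

Let $m\notin\mathcal B$ and $\lambda=\Lambda_m$. In the coordinate $\tilde u$, the law $\lambda$ has mean $O(r)$ and standard deviation $1-\sqrt r+O(r)$. Hence $\sup\rho_\lambda\le1+C\sqrt r$. The flow from $z$ to $z'$ is
$$\lambda(z)p_m(z')a_\lambda(z,z')=\frac{2\alpha\,\Omega\,\lambda(z)\lambda(z')}{\rho_\lambda(z)+\rho_\lambda(z')}\ge(1-o(1))\,\alpha\,\Omega\,\lambda(z)\lambda(z').$$
It is symmetric, so the transition operator $P_m$ is self-adjoint on $L^2(\lambda)$. It is positive semidefinite because $3\alpha\le1/2$.

For a centered function $\phi\in L^2(\lambda)$, with $\chi$ evaluated at $\tilde u$,
$$\frac12\iint\Omega\,(\phi(z)-\phi(z'))^2\,d\lambda\,d\lambda=\|\phi\|^2+c\Big(\int\phi^2\chi\,d\lambda\Big)\cdot\Big(\int\chi\,d\lambda\Big)-c\,\Big|\int\phi\chi\,d\lambda\Big|^2.\tag{B.14}$$
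Let $\phi_2$ be the projection of $\phi$ onto quadratics. We have $\int\chi\,d\lambda=o(1)$ and $|\int\phi\chi\,d\lambda|\le\|\phi_2\|+(\eta+o(1))\|\phi\|$, uniformly. For large $n$ it follows that
$$\langle\phi,(1-P_m)\phi\rangle\ge\alpha\big[(1-4c\eta)\|\phi\|^2-c\|\phi_2\|^2\big].$$

Thus $P_m$ is dominated by the operator equal to $1$ on constants, to $1-\alpha(1-c-4c\eta)$ on centered quadratics, and to $1-\alpha(1-4c\eta)$ on their orthogonal complement. Domination of positive semidefinite operators is preserved by tensor products. On components involving two or more coordinates outside $\mathcal B$, the dominating product is at most $(1-2\alpha/3)^2\le1-\alpha$. With (B.13), this gives
$$\tfrac12\,\mathbb E|g(Z)-g(Z^*)|^2\ge\alpha n\big[(1-4c\eta)v-cv_2\big]-o(n).\tag{B.15}$$

By reversibility, $(Z,Z^*)$ is exchangeable given $(V,U)$. Apply (B.1) to the law of $Y$ given $(Z,Z^*,U)$, and use (B.5) and (B.12). We obtain
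$$\tfrac t8\,\mathbb E|g(Z)-g(Z^*)|^2\le\Delta+I(V;Z^*\mid Z,U)\le I(V;Z^*\mid Z,U,\kappa)+o(tn).\tag{B.16}$$

### B.6 The information revealed by the move

We now prove the second sharp inequality:
$$I(V;Z^*\mid Z,U,\kappa)\le\tfrac14\,\alpha tn\,(1-c+4c\eta)\,v+o(tn).\tag{B.17}$$

*A reference kernel.* Draw two further replicas $V^\circ,V'$ with the same $(Z,U)$. Conditioning on $V^\circ$ does not change the left side of (B.17). From now on, $u,u'$ denote $z,z'$ standardized by $\Lambda^\circ_m$, and $u_m$ is the value at $z=Z_m$.

If $d(\lambda,\Lambda^\circ_m)\le3r$, define $x(\lambda)\in\mathbb R^2$ by
$$\log(\lambda/\Lambda^\circ_m)=x(\lambda)\cdot H(u)+\text{const}.$$
Otherwise put $x(\lambda)=0$. In both cases $|x(\lambda)|\le Cr$. Define
$$\bar x_m=\mathbb E[x(\Lambda_m)\mid Z,U,V^\circ],\qquad\beta_m=x(\Lambda_m)-\bar x_m,\qquad\beta'_m=x(\Lambda_m)-x(\Lambda'_m),$$
and let $\bar\lambda_m$ be the Gaussian proportional to $e^{\bar x_m\cdot H(u)}\Lambda_m^\circ$.

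The reference uses the same proposals as the move. It accepts with probability $a_{\bar\lambda_m}$ if $d(\Lambda^\circ_m,\kappa_m)\le2r$, and with probability $\alpha$ otherwise. By (B.3), the left side of (B.17) is at most the expected sum, over $m$, of the KL divergences between the two acceptance bits.

If $m\in\mathcal B$ or $d(\Lambda^\circ_m,\kappa_m)>2r$, this divergence is at most $C\alpha$. By (B.11) and (B.12), such coordinates contribute $o(tn)$.

*The remaining coordinates.* For $a,\bar a\in(0,3\alpha]$ and $y=\log(a/\bar a)$,
$$\mathrm{KL}\big(\mathrm{Ber}(a)\|\mathrm{Ber}(\bar a)\big)\le\bar a(ye^y-e^y+1)+\frac{(a-\bar a)^2}{1-\bar a}\le\frac{1+12\alpha}2\max(a,\bar a)\,y^2 .$$
The divergence is also at most $C\alpha|y|$.

We have $a_\lambda=2\alpha\Omega/(1+e^{-b_\lambda})$, where $b_\lambda=\log\rho_\lambda(z')-\log\rho_\lambda(z)$. On the remaining coordinates,
$$b_{\Lambda_m}-b_{\bar\lambda_m}=\beta_m\cdot(H(u')-H(u)),\qquad|b_{\Lambda_m}|+|b_{\bar\lambda_m}|\le C\sqrt r\,(1+u^2+u'^2).$$
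The derivative of $-\log(1+e^{-b})$ lies in $(0,1)$ and equals $1/2$ at zero. The proposal $u'$ has law $\mathcal N(O(r),1+O(\sqrt r))$, and $\tilde u=u+O(\sqrt r(1+|u|))$.

Fix a large constant $u_0$. Let $\psi(s)=\sqrt{1+s^2}-1$, a convex function comparable to $\min(s,s^2)$, and put
$$Q_u(\beta)=\int\Omega(u,u')\,\big(\beta\cdot(H(u')-H(u))\big)^2\,\gamma(du').$$
Average the divergence over the proposal. For $|u_m|\le u_0$, dominated convergence bounds the result by
$$\alpha(1+12\alpha)\big[\tfrac18Q_{u_m}(\beta_m)+o(1)|\beta_m|^2\big],$$
with a uniform $o(1)$. For every $u_m$, the result is at most $C\alpha\,\psi(|\beta_m|(1+u_m^2))$. These bounds are nonnegative and do not involve $\kappa$, so we may sum them over all $m$.

Given $(Z,U,V^\circ)$, the lists $\Lambda$ and $\Lambda'$ are i.i.d. A quadratic form therefore has conditional mean at $\beta_m$ equal to half its conditional mean at $\beta'_m$. By Jensen's inequality, replacing $\beta_m$ by $\beta'_m$ can only increase the conditional mean of the $\psi$ term. The total cost is thus at most
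$$\alpha(1+12\alpha)\sum_m\mathbb E\big[G(u_m,\beta'_m)+o(1)|\beta'_m|^2\big]+o(tn),\tag{B.18}$$
where
$$G(u,\beta)=\tfrac1{16}Q_u(\beta)\,\mathbf 1\{|u|\le u_0\}+C\psi\big(|\beta|(1+u^2)\big)\mathbf 1\{|u|>u_0\}.$$

Apply (B.14) under $\gamma$ to $\phi=\beta\cdot H$. Since $|\int\phi\chi\,d\gamma|\ge(1-\eta)|\beta|$, we get $\frac12\int Q_u(\beta)\,\gamma(du)\le(1-c+2c\eta)|\beta|^2$. We can therefore choose $u_0$ so that
$$\int G(u,\beta)\,\gamma(du)\le\tfrac18(1-c+3c\eta)|\beta|^2.\tag{B.19}$$

*Separating $u_m$ from $\beta'_m$.* The vectors $\beta'_m$ are determined by $(V^\circ,V,V')$. The law of $Z$ given this triple has expected KL from $q_{\Lambda^\circ}$ equal to
$$I(Z;V,V'\mid V^\circ)\le I(Z;V,V'\mid V^\circ,U)\le3I(Z;V\mid U)\le Ctn .$$
The first inequality uses $I(Z;U\mid V^\circ)=0$. The second uses the conditional independence of the replicas given $(Z,U)$.

Under $q_{\Lambda^\circ}$, the $u_m$ are independent standard Gaussians. For $|\beta|\le Cr$ and large $n$, we have both $G\le C|\beta|^2(1+u^2)^2$ and $G\le Cr(1+u^2)$. Hence
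$$\sqrt r\,\log\!\int e^{G/\sqrt r}\,d\gamma\le\int Ge^{G/\sqrt r}\,d\gamma\le\int G\,d\gamma+o(1)|\beta|^2 .$$
Apply the Donsker–Varadhan inequality to $r^{-1/2}\sum_mG(u_m,\beta'_m)$, conditionally on the triple. With (B.19), this gives
$$\sum_m\mathbb E\,G(u_m,\beta'_m)\le\tfrac18\big(1-c+3c\eta+o(1)\big)\sum_m\mathbb E|\beta'_m|^2+C\sqrt r\,tn.\tag{B.20}$$

Finally, the log-partition function of $x\cdot H$ under $\gamma$ has Hessian $I$ at $x=0$. So when $\Lambda_m$ and $\Lambda'_m$ are both within $3r$ of $\Lambda^\circ_m$,
$$|\beta'_m|^2=(8+o(1))\,\mathrm{Bh}(\Lambda_m,\Lambda'_m).$$
By (B.11), the other coordinates contribute $o(tn)$. Inequality (B.8) now gives
$$\sum_m\mathbb E|\beta'_m|^2\le2tnv+o(tn).$$
Substituting this into (B.20) and (B.18), and using $12\alpha=c\eta$, proves (B.17).

### B.7 Conclusion

Combining (B.15), (B.16) and (B.17), and dividing by $\alpha tn/4$, gives
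$$(1-4c\eta)v-cv_2\le(1-c+4c\eta)v+o(1).$$
Thus $v-v_2\le8\eta F^2+o(1)$. Since $\eta$ was arbitrary, $v-v_2\to0$.

It remains to use boundedness. We claim that for every $\eta'>0$ there is $c'>0$, independent of the dimension, with the following property. If a function of independent Gaussians takes values in $[-F,F]$ and has variance at least $\eta'$, then its squared $L^2$ distance from the sums of univariate quadratics is at least $c'$.

Suppose not, and take such functions whose distance tends to zero. Along a subsequence, their laws converge to a law on $[-F,F]$ with variance at least $\eta'$. The laws of the approximating sums have the same limit. Each summand is Gaussian, possibly degenerate, or an affine image of a noncentral chi-squared variable, so each sum is infinitely divisible. Weak limits of infinitely divisible laws are infinitely divisible, and such a law with bounded support is a point mass (Sato, 1999). This contradiction proves the claim.

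Apply the claim to each $g_j$, conditionally on $\Lambda$. It gives $v\le\eta'+F^2(v-v_2)/c'$. Hence $\limsup v\le\eta'$ for every $\eta'>0$. ∎
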